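# A lower bound on the BER of the MAP decoder, and where its box relaxation does better

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the bit-error rate (BER) of the MAP detector for BPSK over a real i.i.d. Gaussian MIMO channel, in the large-system limit. The bound holds at every SNR when the ratio $\delta$ of receive to transmit antennas is at least $1/2$, and it is computed from a scalar Gaussian channel. For $\delta>0.9251$ it lies between Tanaka's replica-symmetric predictions at the ratios $\delta$ and $\delta+0.15/\delta$. This limits any improvement of the upper bound of Thrampoulidis, Zadik and Polyanskiy. It also confirms their suggestion that, at low SNR, the box relaxation makes strictly fewer bit errors than the MAP detector itself. We prove this for $\delta>1/2$ when $\delta\,\mathrm{SNR}\le1$, and for $\delta\ge1$ whenever the BER of the relaxation is at least 10% (up to 5.2 dB in a square system). The proof combines the cavity method with two data-processing arguments and does not assume replica symmetry.

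**Keywords:** massive MIMO, jointly optimal detector, box relaxation, cavity method, Ghirlanda–Guerra identities.

## 1. Introduction

The maximum a posteriori (MAP) detector is the usual benchmark for detection in large multiple-input multiple-output (MIMO) systems, and many practical detectors are designed to approximate it. It minimizes the probability that the whole vector is wrong. It need not minimize the fraction of wrong bits, and that fraction is hard to analyze because the optimization is discrete.

Tanaka [2] predicted the BER by the replica method, under a symmetry ansatz that is expected to fail for this detector. Tse and Verdú [3] showed that the BER vanishes at high SNR. Thrampoulidis, Zadik and Polyanskiy [1] used Gordon's inequality to prove an upper bound at every SNR. They also compared Tanaka's prediction with the exact BER of the box-relaxation optimization (BRO) [4], and suggested that the relaxation is likely to be the better detector at low SNR.

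To prove this, or to see how far their upper bound can be lowered, one needs a lower bound specific to the MAP detector. The explicit lower bounds we know of are the matched filter bound (MFB) and the error rate of the bitwise optimal detector, whose analysis is developed in [5, 6, 7]. These hold for all detectors, so they cannot exceed the BER of the BRO. The replica formula has been proved for a class of non-convex estimators [8], under a weak convexity assumption that excludes a discrete alphabet. Variational formulas are now known for the free energy of Ising perceptrons [9, 10], but they are optimizations over function spaces, and we know of no explicit BER bound derived from them. Exact recovery at logarithmic SNR [11] is a different regime.

In this paper, we prove an explicit lower bound specific to the MAP detector, valid at every SNR for $\delta\ge1/2$. For $\delta>0.9251$ it shows that no valid upper bound can fall below Tanaka's prediction for the ratio $\delta+0.15/\delta$. We then deduce that the BRO is strictly better than the MAP detector on an explicit range of SNR, for every $\delta>1/2$. We do not prove a matching upper bound.

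## 2. Setting

We use the model of [1]. A vector $x_0\in\{\pm1\}^n$ is observed through $y=Ax_0+\sigma z\in\mathbb R^m$. The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$, the noise $z$ is an independent standard Gaussian vector, and $\mathrm{SNR}=1/\sigma^2$. We fix $\sigma>0$ and let $m,n\to\infty$ with $m/n\to\delta>0$. The fraction of coordinates in which $x$ differs from $x_0$ is $\mathrm{BER}(x)$. The MAP detector is
$$\hat x=\arg\min_{x\in\{\pm1\}^n}\|y-Ax\|.$$
We write $\phi$ and $Q$ for the standard Gaussian density and tail, and "wpa 1" for "with probability approaching 1".

Three earlier results will be used. First, let
$$\ell(\theta)=\sqrt{\delta(4\theta+\sigma^2)}-2\phi(Q^{-1}(\theta)).$$
The upper bound of [1] is the largest solution $\theta_0$ of $\ell(\theta)=\sigma\sqrt\delta$. Its proof also gives [1, Remark 1]
$$n^{-1/2}\|y-A\hat x\|\ge\inf_{0<\theta<1}\ell(\theta)-o_P(1).\tag{1}$$

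Second, Tanaka's prediction is $\theta_\star(\delta)=Q(t_\star)$, where $t_\star>0$ solves
$$F(t):=t^2\big(\sigma^2+4Q(t)\big)=\delta.\tag{2}$$
For $\delta>0.9251$ the solution is unique, and it tends to infinity as $\sigma\to0$ [1, Props. A.1 and A.2].

Third, the BRO outputs the signs of the minimizer of $\|y-Ax\|$ over $[-1,1]^n$. For $\delta>1/2$, its BER converges in probability to $\theta_B=Q(t_B)$, where $t_B>0$ is the unique solution of
$$\sigma^2t^2+D(t)=\delta,\qquad D(t):=\int_0^{2t}u^2\phi(u)\,du+4t^2Q(2t).\tag{3}$$
This is [4, Thm. II.1], where $1/t_B$ is given as the minimizer of a function whose stationarity condition is (3). The function $D$ is increasing and equals $\frac12+(4t^2-1)Q(2t)-2t\phi(2t)$.

## 3. Results

### 3.1 Lower bound

Consider the scalar channel $Y=\tau X+Z$, where $X$ is uniform on $\{\pm1\}$ and $Z$ is an independent standard Gaussian. A pair consisting of $\tau\ge0$ and a measurable $\eta:\mathbb R\to[-1,1]$ is called *feasible* if
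$$\tau^2\Big(\sigma^2+\mathbb E\big(\eta(Y)-X\big)^2\Big)\le\delta.\tag{4}$$
Define
$$\theta_1=\theta_1(\delta):=\min_{(\tau,\eta)\ \mathrm{feasible}}\frac{1-\mathbb E[X\eta(Y)]}{2}.\tag{5}$$
The minimum is attained, by Proposition A.1.

**Theorem 3.1.** *Suppose that $\inf_\theta\ell(\theta)>0$, which is true for every $\sigma>0$ when $\delta\ge1/2$. Then for every $\epsilon>0$,*
$$\mathrm{BER}(\hat x)\ge\theta_1-\epsilon\qquad\text{wpa 1}.$$
*Moreover, for any sequence $\epsilon_n\downarrow0$, this bound holds wpa 1 simultaneously for all $x\in\{\pm1\}^n$ with $\|y-Ax\|^2\le\|y-A\hat x\|^2+\epsilon_nn$.*

To check the hypothesis for $\delta\ge1/2$, use Cauchy–Schwarz: $\phi(u)\le\mathbb E[Z_+\mathbf 1_{Z>u}]\le\sqrt{Q(u)/2}$. Hence $\ell(\theta)\ge\sqrt{2\theta+\sigma^2/2}-\sqrt{2\theta}$. The hypothesis also holds for any $\delta$ when $\delta\sigma^2>2/\pi$.

*Remark 1 (On the value $\theta_1$).* Condition (4) says that the scalar channel is no better than the one left after cancelling interference with the soft estimate $\eta$. The objective in (5) is the error rate of rounding $\eta$ at random to $\pm1$. A softer $\eta$ cancels interference better but costs more to round.

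For a given $\tau$ and a given value of $\mathbb E[X\eta]\ge0$, pointwise minimization shows that the mean square error is smallest when $\eta$ is $c\tanh(\tau\,\cdot)$ clipped to $[-1,1]$, for some $c\in[0,\infty]$. So (5) is a minimization over two numbers. The choice $\eta=\mathrm{sign}$ turns (4) into $F(\tau)\le\delta$, and therefore $\theta_1\le\theta_\star$.

*Remark 2 (Bounds that hold for all detectors).* Let $\tau_{IO}$ be the largest solution of $\tau^2(\sigma^2+\mathbb E(\tanh(\tau Y)-X)^2)=\delta$. When the solution is unique, $Q(\tau_{IO})$ is Tanaka's formula for the bitwise optimal detector. Every feasible pair has $\tau\le\tau_{IO}$ and objective at least $Q(\tau)$. Equality in both would force $\eta=\tanh(\tau\,\cdot)$ and $\eta=\mathrm{sign}$ at once. Thus $\theta_1>Q(\tau_{IO})>Q(\sqrt{\delta\,\mathrm{SNR}})$, and the last quantity is the MFB.

The next result replaces (5) by a small modification of Tanaka's equation.

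**Theorem 3.2.** *Let $\delta>0.9251$ and $\sigma>0$. If $t>0$ satisfies*
$$F(t)>\delta+\frac{1.72}{\delta}\,t^4\phi(t)^2,\tag{6}$$
*then $\theta_1>Q(t)$. In particular,*
$$\theta_\star\big(\delta+0.15/\delta\big)<\theta_1(\delta)\le\theta_\star(\delta).$$

*Remark 3 (Distance to the replica prediction).* Let $\delta>0.9251$, $t_1=Q^{-1}(\theta_1)$ and $H(u)=2u^3\phi(u)$. As noted in [1], $H\le H(\sqrt3)<0.9251$. Let $\bar H$ be the maximum of $H$ on $[t_\star,t_1]$. Then
$$\frac{F(t_1)-\delta}{t_1^2}=\int_{t_\star}^{t_1}4\phi(u)\Big(\frac{\delta}{H(u)}-1\Big)du\ge4(\theta_\star-\theta_1)\Big(\frac\delta{\bar H}-1\Big).$$
Since (6) fails at $t_1$, we obtain
$$0\le\theta_\star-\theta_1\le\frac{0.43\,\bar H}{\delta(\delta-\bar H)}\,t_1^2\phi(t_1)^2 .$$
The difference is $O(\delta^{-2})$ as $\delta\to\infty$, uniformly in the SNR. For fixed $\delta$ it is $o(\theta_\star)$ at high SNR. It is $O(\mathrm{SNR}^{5/2})$ at low SNR, because $t_1\le\sqrt\delta/\sigma$.

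### 3.2 Comparison with the box relaxation

Define
$$b(t):=\frac{4t^2Q(t)-D(t)}{t^3\phi(t)}=\int_0^2\big(4\cdot\mathbf 1_{v>1}-v^2\big)\,e^{-t^2(v^2-1)/2}\,dv.\tag{7}$$
The first factor in the integral has the sign of $v^2-1$, so $b$ is strictly decreasing on $(0,\infty)$.

**Theorem 3.3.** *We have $\theta_1>\theta_B$ in each of the following cases:*

1. *$\delta>1/2$ and $\delta\,\mathrm{SNR}\le1$;*
2. *$\delta\ge1$ and $\theta_B\ge Q(1.3)=0.0968\ldots$;*
3. *$\delta>0.9251$ and $\delta\,b(t_B)\ge0.42$.*

*In each case, the BER of the MAP detector exceeds that of the BRO by at least a positive constant wpa 1.*

*Remark 4 (The range covered).* For $\delta=1$, case 2 includes every SNR up to 5.2 dB. By (2), (3) and (7),
$$F(t_B)-\delta=t_B^3\,\phi(t_B)\,b(t_B).\tag{8}$$
For $\delta>0.9251$, the replica prediction therefore favors the BRO exactly when $b(t_B)>0$. This means $\theta_B>0.0416\ldots$, whatever the value of $\delta$. Case 3 exhausts that range as $\delta\to\infty$. At high SNR, the upper bound of [1] shows that the MAP detector is better. So for $\delta>0.9251$ the order of the two detectors provably reverses.

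*Remark 5 (The conventional detector).* The detector $\mathrm{sign}(A^Ty)$ has limiting BER $Q(t)$ with $t^2=\delta/(1+\sigma^2)$. For this $t$, $F(t)-\delta=t^2(4Q(t)-1)$. If $\delta\ge1$ and $t\le0.6$, then $4Q(t)-1>0.09>1.72\,t^2\phi(t)^2$, so (6) holds. In this range even the conventional detector is strictly better than the MAP detector.

### 3.3 Numerical evaluations

The table gives rounded solutions of the scalar equations for $\delta=1$. The lower bound shown is $Q(t)$ at equality in (6).

| SNR | MFB | BRO | Lower bound for MAP | Prediction $\theta_\star$ | Upper bound $\theta_0$ |
|---|---|---|---|---|---|
| 1 (0 dB) | 0.159 | 0.219 | 0.230 | 0.237 | 0.552 |
| 2 (3.0 dB) | 0.079 | 0.151 | 0.166 | 0.184 | 0.433 |
| 3 (4.8 dB) | 0.042 | 0.108 | 0.118 | 0.151 | 0.352 |
| 10 (10 dB) | $7.8\cdot10^{-4}$ | $1.3\cdot10^{-2}$ | $9.5\cdot10^{-4}$ | $9.6\cdot10^{-4}$ | $2.7\cdot10^{-3}$ |

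### 3.4 Proof of Theorem 3.1

We replace $\hat x$ by independent samples, called replicas, from a low-temperature Gibbs measure. Removing a few rows of $A$ bounds how well the residuals of the replicas can align with the noise. Removing a few columns then shows that the replicas see each transmitted bit through a Gaussian channel of bounded SNR. An average of many distant replicas supplies the soft estimate $\eta$.

Removing rows and columns is the cavity method [12]. A similar pair of information bounds appears in the analysis of first-order algorithms in [15]. Averaging replicas to reach their common ancestor is a standard idea in spin glasses [12, 16].

Changing the signs of columns of $A$ shows that the law of the error pattern does not depend on $x_0$. We therefore take $x_0$ uniform on $\{\pm1\}^n$. Put
$$M(x)=\frac{x^Tx_0}{n}=1-2\,\mathrm{BER}(x),\qquad G=[\,z,\ \sqrt nA\,],\qquad w(x)=\Big(\sigma,\frac{x_0-x}{\sqrt n}\Big).$$
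Then $G$ has i.i.d. standard Gaussian entries, the residual is $r(x)=y-Ax=Gw(x)$, and $\|w(x)\|^2\le\sigma^2+4$.

Let $x^*$ maximize $M$ among the near-minimizers in the theorem. It suffices to prove
$$\mathbb E\big(M(x^*)-1+2\theta_1\big)_+\to0.\tag{9}$$
Start from a subsequence along which the left side tends to its limit superior. We will pass to further subsequences. For random symmetric matrices $B_n$ of fixed size, $B_n\succeq o_P(1)$ means that the negative part of the smallest eigenvalue tends to zero in probability.

**Step 1: A Gibbs measure.** Fix $\beta\ge1$. For a parameter $\lambda$, introduce side information $y'=\lambda x_0+z'$, where $z'$ is an independent standard Gaussian vector. Let
$$\mathcal H(x)=-\frac\beta2\|r(x)\|^2+\sqrt\beta\,x^Ty'+W(x),$$
$$W(x)=n^{1/3}\sum_{p\ge1}\frac{\xi_p}{2^p\,n^{p/2}}\sum_{i_1,\dots,i_p\le n}g_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p}.$$
Here the coefficients $g_{i_1\dots i_p}$ are further independent standard Gaussians, and $\xi_p\in[0,3]$. Write $\mathcal Z=\sum_xe^{\mathcal H(x)}$ and $\mu=e^{\mathcal H}/\mathcal Z$. Brackets $\langle\cdot\rangle$ denote averages over replicas $x^1,x^2,\dots$ from $\mu$. Set $r^k=r(x^k)$, $w^k=w(x^k)$ and $R_{kl}=(x^k)^Tx^l/n$. We refer to the random variables that define $\mu$ as the disorder.

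The law of $\log\mathcal Z$ given $x_0$ does not depend on $x_0$. Its squared gradient in the Gaussian variables is at most $C_{\beta,\sigma}(n+\max_x\|r(x)\|^2)$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}(\log\mathcal Z)=O(n),\quad\text{uniformly in }\xi.\tag{10}$$
By Jensen's inequality, $W$ changes $\mathbb E\log\mathcal Z$ by $O(n^{2/3})$.

The functions $\lambda\mapsto n^{-1}\mathbb E\log\mathcal Z$ are convex, $\sqrt\beta$-Lipschitz and bounded at $0$. Along a subsequence they converge to a convex function $f$ that does not depend on $\xi$. Fix a point $\lambda\in[\beta^{-1/4},2\beta^{-1/4}]$ at which $f$ is differentiable, and let $M_0=f'(\lambda)/\sqrt\beta$. For $s>0$,
$$\mu(M\ge M_0+\epsilon)\le\frac{\mathcal Z(\lambda+s)}{\mathcal Z(\lambda)}\,e^{-s\sqrt\beta\,n(M_0+\epsilon)}.$$
For small $s$ this tends to zero in probability, by (10). The lower tail is handled in the same way. Thus, for any choice of $\xi=\xi^{(n)}$,
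$$M(x^1)=M_0+o_P(1).\tag{11}$$

We use two known results on spin glasses. By (10) and [13, Thm. 3.2], there are deterministic $\xi^{(n)}\in[1,2]^{\mathbb N}$ for which every subsequential limit in law of the array $(R_{kl})$ satisfies the Ghirlanda–Guerra identities. These state that, for $K\ge2$, bounded measurable $U=U((R_{kl})_{k,l\le K})$ and bounded measurable $\varphi$,
$$\mathbb E[U\varphi(R_{1,K+1})]=\frac1K\,\mathbb EU\,\mathbb E\varphi(R_{12})+\frac1K\sum_{l=2}^K\mathbb E[U\varphi(R_{1l})].\tag{12}$$
By Panchenko's theorem [14], such a limit is ultrametric: $R_{23}\ge\min(R_{12},R_{13})$ almost surely.

Pass to such a limit, and let $q$ be the smallest point in the support of $R_{12}$. We need two standard consequences.

**(P1)** *The matrix $(R_{kl}-q)_{k,l\le K}$ is almost surely positive semidefinite.* Indeed, it equals $\int_q^1(\mathbf 1_{R_{kl}\ge u})_{k,l}\,du$, and each integrand is the matrix of an equivalence relation.

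**(P2)** *For all $K\ge2$ and $\epsilon>0$, the event $E_K=\{R_{kl}\le q+\epsilon\text{ for all }k<l\le K\}$ has positive probability.* Let $p=\Pr(E_2)>0$. By (12),
$$\Pr(E_K,\ R_{k,K+1}>q+\epsilon)=\frac{1-p}{K}\Pr(E_K)\quad\text{for each }k\le K.$$
A union bound gives $\Pr(E_{K+1})\ge p\Pr(E_K)$.

Define
$$d=1-2M_0+q,\qquad\tau^2=\frac{\delta}{\sigma^2+d}.$$
We have $0\le d\le4$, because $0\le(x_0-x^1)^T(x_0-x^2)\le4n$. Also $(w^k)^Tw^l=\sigma^2+1-M(x^k)-M(x^l)+R_{kl}$. So (11) and (P1) give, for any fixed number of replicas,
$$\big((w^k)^Tw^l\big)_{k,l}-(\sigma^2+d)\mathbf 1\mathbf 1^T\succeq o_P(1).\tag{13}$$

**Step 2: Comparing $x^*$ with a replica.** In this step $C$ denotes constants that depend only on $\delta$ and $\sigma$. Let $\Delta=\|r^1(w^1)^T-r^2(w^2)^T\|_F$. Gaussian integration by parts in $G$ gives
$$0\le\mathbb E\langle\|r^1\|^2\rangle=m\,\mathbb E\langle\|w^1\|^2\rangle-\frac\beta2\,\mathbb E\langle\Delta^2\rangle .$$
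The first column of the matrix defining $\Delta$ shows that $\sigma\|r^1-r^2\|\le\Delta$. Hence
$$\|r^1\|\,\|w^1-w^2\|\le\Delta+\|r^1-r^2\|\,\|w^2\|\le C\Delta .$$
By (1) and the hypothesis, $\min_x\|r(x)\|^2\ge n/C$ wpa 1. Since $\|w^1-w^2\|^2=2(1-R_{12})$, it follows that
$$\beta\,\mathbb E\langle1-R_{12}\rangle\le C+o(1).\tag{14}$$

The entropy of $\mu$ is at most $n\log2$, so $\langle\mathcal H\rangle\ge\mathcal H(x^*)-n\log2$. Take the expectation $\mathbb E'$ over $z'$ and $W$, which are independent of $x^*$. Integration by parts gives
$$\mathbb E'\langle x^Tz'\rangle=\sqrt\beta\,n\,\mathbb E'\langle1-R_{12}\rangle,\qquad\mathbb E'\langle W\rangle=O(n^{2/3}).$$
Using also $\|r(x^*)\|^2\le\langle\|r\|^2\rangle+\epsilon_nn$, we obtain
$$\sqrt\beta\lambda\,M(x^*)\le\sqrt\beta\lambda\,\mathbb E'\langle M\rangle+\beta\,\mathbb E'\langle1-R_{12}\rangle+\log2+o(1).$$
With (11), (14) and $\lambda\ge\beta^{-1/4}$, this yields
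$$\limsup_n\mathbb E\big(M(x^*)-M_0\big)_+\le C\beta^{-1/4}.\tag{15}$$

**Step 3: Resampling.** The next lemma generates replicas from a system with some rows or columns removed.

**Lemma 3.4.** *Let $\nu$ be a random probability measure with $\mu\propto e^V\nu$. Suppose that $\nu(e^{2V})=O_P(1)$, and that $V(x)=O_P(1)$ when $x$ is drawn from $\nu$.*

*(a) Let an event depend on the disorder and on a fixed number of independent samples. If it holds wpa 1 for samples from $\mu$, then it holds wpa 1 for samples from $\nu$.*

*(b) For every $K$ and $\epsilon>0$ there are constants $B$ and $L\ge K$ with the following property. Draw $x^1,\dots,x^L$ from $\nu$, and let $\tilde V_l=V(x^l)+o_P(1)$. Using independent coins, accept $x^l$ with probability $\min(1,e^{\tilde V_l-B})$. Output the first $K$ accepted samples, or the first $K$ samples if too few are accepted. For large $n$, the joint law of the disorder and the output is within $\epsilon$ in total variation of that of the disorder and $K$ replicas from $\mu$.*

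*Proof.* Since $V(x)=O_P(1)$, the quantity $\nu(\min(1,e^V))$ is bounded away from zero in probability. Also $\nu(e^V)\le\nu(e^{2V})^{1/2}=O_P(1)$. So the likelihood ratio $\prod_l[e^{V(x^l)}/\nu(e^V)]$ is bounded away from zero in probability for samples from $\nu$. This proves (a).

For (b), first take $\tilde V_l=V(x^l)$. An accepted sample has law proportional to $\min(e^V,e^B)\nu$. Its total variation distance from $\mu$ is at most $e^{-B}\nu(e^{2V})/\nu(e^V)$, which is small with high probability for large $B$. The acceptance probability is then bounded away from zero in probability, so for large $L$ there are $K$ acceptances with probability close to 1. Finally, $v\mapsto\min(1,e^{v-B})$ is Lipschitz. With the same coins, an $o_P(1)$ change in the $\tilde V_l$ leaves all decisions unchanged wpa 1. ∎

**Step 4: Removing receive antennas.** For $K$ replicas define
$$\Sigma_{kl}=\frac{(r^k)^Tr^l}{n},\qquad v_k=\frac{z^Tr^k}{\sigma n}.$$
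We claim that, for every fixed $K$,
$$\tau^2\Sigma-vv^T\succeq o_P(1).\tag{16}$$

Let $\Gamma_N$ be $1/N$ times the Gram matrix of the first $N$ coordinates of $z,r^1,\dots,r^K$. The vectors $(z_a,r_a^1,\dots,r_a^K)$, $a\le m$, are exchangeable. They also have bounded fourth moments. Indeed, $\mu$ is obtained from a measure independent of row $a$ by the tilt $e^{-\beta r_a^2/2}$. This tilt decreases in $|r_a|$, so it can only lower the mean of $r_a^4$, and $\mathbb E\langle r_a^4\rangle\le3(\sigma^2+4)^2$. The variance bound for sampling without replacement gives
$$\mathbb E\|\Gamma_N-\Gamma_m\|_F^2\le C_{K,\sigma}/N.\tag{17}$$

Fix $\epsilon>0$ and a large $N$. Let $\nu$ be the Gibbs measure without the first $N$ rows, so that $V=-\frac\beta2\sum_{a\le N}r_a^2$. The hypotheses of Lemma 3.4 hold. Take $B$ and $L$ from that lemma, and draw $L$ samples from $\nu$.

By (13) and Lemma 3.4(a), there is a deterministic sequence $\gamma_n\downarrow0$ such that wpa 1
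$$S:=\big((w^k)^Tw^l\big)_{k,l\le L}+\gamma_n^2I\succeq(\sigma^2+d)\mathbf 1\mathbf 1^T.\tag{18}$$
Add independent $\mathcal N(0,\gamma_n^2)$ noise to each $r_a^l$ with $a\le N$, and call the result $\tilde r_a^l$. Run the sampler with $\tilde V_l=-\frac\beta2\sum_{a\le N}(\tilde r_a^l)^2$.

Condition on $w^1,\dots,w^L$, which are independent of the first $N$ rows of $G$. The vectors $(z_a,\tilde r_a^1,\dots,\tilde r_a^L)$, $a\le N$, are then i.i.d. centered Gaussian. The covariance of $\tilde r_a$ is $S$, and $\mathrm{Cov}(z_a,\tilde r_a^l)=\sigma$. On the event (18),
$$\mathrm{Var}(z_a\mid\tilde r_a)=1-\sigma^2\mathbf 1^TS^{-1}\mathbf 1\ge1-\kappa,\qquad\kappa:=\frac{\sigma^2}{\sigma^2+d}.$$

The sampler uses only $\tilde r$ and its coins. Conditionally on these, the squared distance from $(z_a)_{a\le N}$ to the span of the $K$ selected vectors $\tilde r^l\in\mathbb R^N$ stochastically dominates $(1-\kappa)\chi^2_{N-K}$.

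Let $e_0$ be the coordinate vector corresponding to $z$. Removing the added noise and applying Lemma 3.4(b), we find that $K$ replicas from $\mu$ satisfy
$$\Gamma_N-(1-\kappa)e_0e_0^T\succeq-\epsilon I$$
with probability at least $1-3\epsilon$, when first $N$ and then $n$ are large. Since $\epsilon$ is arbitrary, (17) and $\|z\|^2/m\to1$ give
$$\begin{pmatrix}\kappa&\sigma v^T/\delta\\ \sigma v/\delta&\Sigma/\delta\end{pmatrix}\succeq o_P(1).$$
Here $\kappa>0$ and $v=O_P(1)$. Taking the Schur complement and using $\delta\kappa/\sigma^2=\tau^2$ proves (16).

**Step 5: Removing transmit antennas.** Let $\bar\tau^2=\tau^2+\lambda^2$. For $\alpha,\alpha'\ge0$ put
$$\psi(X,e)=\alpha(e-X)^2-\alpha'Xe,\qquad\psi_{\min}=\inf_{|\eta|\le1}\mathbb E\,\psi\big(X,\eta(\bar\tau X+Z)\big).$$
We claim that, for every fixed $K$, the average $\bar x=\frac1K\sum_{k\le K}x^k$ satisfies
$$\frac1n\sum_{i=1}^n\psi(x_{0,i},\bar x_i)\ge\psi_{\min}-o_P(1).\tag{19}$$

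Fix $\epsilon>0$ and a large $N$. Let $a_i$ be the columns of $A$, and let $\mathbf X=(X_1,\dots,X_N)$ be the first $N$ bits of $x_0$. Set
$$\tilde z=\sigma z+\sum_{i\le N}X_ia_i,\qquad r'(x)=y-\sum_{i>N}x_ia_i=\tilde z+\sum_{i>N}(x_{0,i}-x_i)a_i .$$
Split $W=W'+W''$, where $W'$ consists of the terms with all indices larger than $N$. Then $W''$ is independent of $W'$, and $\mathrm{Var}\,W''(x)=O(Nn^{-1/3})$.

Let $\mathcal F$ be generated by $\tilde z$, $W'$ and $(a_i,x_{0,i},y'_i)_{i>N}$. The law of $\tilde z$ given $\mathbf X$ does not depend on $\mathbf X$, so $\mathbf X$ is independent of $\mathcal F$. Given $\mathcal F$ and $\mathbf X$, the rows of $[a_1,\dots,a_N]$ are independent Gaussian vectors. Row $a$ has mean and covariance
$$\frac{\tilde z_a\,\mathbf X}{n\sigma^2+N}\qquad\text{and}\qquad\frac1n\Big(I-\frac{\mathbf X\mathbf X^T}{n\sigma^2+N}\Big).$$
We can therefore write
$$a_i=\frac{X_i\tilde z}{n\sigma^2}+\frac{\zeta_i}{\sqrt n}+\varepsilon_i,\qquad\|\varepsilon_i\|=O_P(1/n),$$
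where $\zeta_1,\dots,\zeta_N$ are i.i.d. standard Gaussian vectors independent of $(\mathcal F,\mathbf X)$.

Define the $\mathcal F$-measurable probability measure
$$\nu(x)\propto\exp\Big(-\frac\beta2\|r'(x)\|^2+\sqrt\beta\sum_{i>N}x_iy_i'+W'(x)\Big).$$
Under $\nu$ the first $N$ bits are uniform. Expand $\|r'(x)-\sum_{i\le N}x_ia_i\|^2$. The terms $\|a_i\|^2$ do not depend on $x$. Moreover $a_i^Ta_j=o_P(1)$ for $i\ne j$, and $\max_x\|r'(x)\|=O_P(\sqrt n)$. Hence $\mu\propto e^V\nu$ with
$$V(x)=\sum_{i\le N}x_i\big(\beta h_i(x)+\sqrt\beta\,y_i'\big)+W''(x)+o_P(1),$$
$$h_i(x)=X_i\,\frac{\tilde z^Tr'(x)}{n\sigma^2}+\frac{\zeta_i^Tr'(x)}{\sqrt n},$$
where the $o_P(1)$ term is uniform in $x$. Given $(\mathcal F,\mathbf X)$, the rest of $V(x)$ is Gaussian, with mean and variance $O_P(1)$ uniformly in $x$. So the hypotheses of Lemma 3.4 hold. Take $B$ and $L$ from it, and draw $x^1,\dots,x^L$ from $\nu$.

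Given $\mathcal F$, the samples and $\mathbf X$, the vectors $(h_i(x^l))_{l\le L}$ are independent over $i$. Their laws are $\mathcal N(X_iv',\Sigma')$, where
$$v'_l=\frac{\tilde z^Tr'(x^l)}{n\sigma^2},\qquad\Sigma'_{kl}=\frac{r'(x^k)^Tr'(x^l)}{n}.$$
Both $\|\tilde z-\sigma z\|$ and $\max_x\|r'(x)-r(x)\|$ are $O_P(1)$. So $(v',\Sigma')$ differs by $o_P(1)$ from the pair $(v,\Sigma)$ of Step 4, evaluated at these samples. By (16) and Lemma 3.4(a), there is $\gamma_n\downarrow0$ such that wpa 1
$$\tau^2(\Sigma'+\gamma_n^2I)\succeq v'v'^T.\tag{20}$$
This event is determined by $\mathcal F$ and the samples, which are jointly independent of $\mathbf X$.

Add independent $\mathcal N(0,\gamma_n^2)$ noise to each $h_i(x^l)$ to obtain $\tilde h_i^l$. Run the sampler with
$$\tilde V_l=\sum_{i\le N}x_i^l\big(\beta\tilde h_i^l+\sqrt\beta\,y_i'\big).$$
Its output depends on $X_i$ only through $O_i=(\tilde h_i^1,\dots,\tilde h_i^L,y_i')$. This vector has law $\mathcal N(X_iu,\Lambda)$, with $u=(v',\lambda)$ and $\Lambda=\mathrm{diag}(\Sigma'+\gamma_n^2I,\,1)$.

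On the event (20) we have $u^T\Lambda^{-1}u\le\bar\tau^2$. So $O_i$ can be generated from $Y_i=\bar\tau X_i+Z_i$, by adding independent $\mathcal N(0,\Lambda-uu^T/\bar\tau^2)$ noise to $uY_i/\bar\tau$. Consequently, up to a total variation error $\epsilon+o(1)$, the vector $(\bar x_1,\dots,\bar x_N)\in[-1,1]^N$ is a function of $Y_1,\dots,Y_N$ and of randomness independent of $(X_i,Y_i)_{i\le N}$.

For any such function, the $X_i$ are conditionally independent given the $Y_i$ and the extra randomness. Therefore $\frac1N\sum_{i\le N}\psi(X_i,\bar x_i)$ is within $O(N^{-1/2})$ in $L^2$ of its conditional mean. That mean is at least
$$\frac1N\sum_{i\le N}\ \min_{|e|\le1}\mathbb E[\psi(X_i,e)\mid Y_i],$$
an average of bounded i.i.d. variables with mean $\psi_{\min}$.

Finally, the pairs $(x_{0,i},\bar x_i)$ are exchangeable. So the averages of $\psi$ over $i\le N$ and over $i\le n$ differ by $O(N^{-1/2})$ in $L^2$. Letting $n\to\infty$, and then $N\to\infty$ and $\epsilon\to0$, proves (19).

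**Step 6: The feasible pair.** By (11) and (19), the limiting array satisfies almost surely
$$\alpha\Big(1-2M_0+\frac1{K^2}\sum_{k,l\le K}R_{kl}\Big)-\alpha'M_0\ge\psi_{\min}.$$
By (P2), the average of the $R_{kl}$ is at most $q+\epsilon+2/K$ with positive probability. Hence $\alpha d-\alpha'M_0\ge\psi_{\min}$ for all $\alpha,\alpha'\ge0$.

Proposition A.1(ii) now gives $\eta:\mathbb R\to[-1,1]$ such that, for $Y=\bar\tau X+Z$,
$$\mathbb E[X\eta(Y)]\ge M_0,\qquad\mathbb E\big(\eta(Y)-X\big)^2\le d.$$
We have $\bar\tau^2(\sigma^2+d)\le\delta_\beta:=\delta+4(\sigma^2+4)/\sqrt\beta$. So $(\bar\tau,\eta)$ is feasible at the ratio $\delta_\beta$, and $M_0\le1-2\theta_1(\delta_\beta)$.

By (15), the limit superior in (9) is at most
$$C\beta^{-1/4}+2\big(\theta_1(\delta)-\theta_1(\delta_\beta)\big).$$
This tends to zero as $\beta\to\infty$, by Proposition A.1(i). ∎

## 4. Conclusion

For $\delta\ge1/2$ we have bounded the BER of the MAP detector from below at every SNR. For $\delta>0.9251$ the bound shows that the upper bound of [1] cannot be improved much beyond Tanaka's prediction. In the ranges of Theorem 3.3, every binary vector with asymptotically optimal residual has more errors than the rounded box relaxation, so solving the discrete problem accurately raises the BER.

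Our results do not determine the exact SNR at which the two detectors change order. They also leave out the heavily loaded systems with $\inf\ell\le0$, where (1) no longer keeps the residual away from zero.

## A. Properties of $\theta_1$

**Proposition A.1.**

*(i) The minimum in (5) is attained, and $\theta_1(\delta')\to\theta_1(\delta)$ as $\delta'\downarrow\delta$.*

*(ii) Fix $\tau\ge0$ and real numbers $M_0,d$. Suppose that for all $\alpha,\alpha'\ge0$,*
$$\alpha d-\alpha'M_0\ge\inf_{|\eta|\le1}\mathbb E\big[\alpha(\eta(Y)-X)^2-\alpha'X\eta(Y)\big].$$
*Then some $\eta:\mathbb R\to[-1,1]$ has $\mathbb E[X\eta(Y)]\ge M_0$ and $\mathbb E(\eta(Y)-X)^2\le d$.*

For $c\ge1$ define
$$J(c)=\int_0^1(1-u)^2\,(1-u^2/c^2)^{-3/2}\,du.$$
The substitution $u=\cos2\omega$ gives $J(1)=2-\pi/2$, and $J(\infty)=1/3$. Since $J$ is increasing and convex in $c^{-2}$,
$$J(c)\le\min\{0.43,\ 1/3+0.096/c^2\}.\tag{21}$$

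**Proposition A.2.** *Let $t>0$ satisfy $F(t)>\delta$ and $\theta_1\le Q(t)$, and let $(\tau,\eta)$ attain the minimum in (5). Then $t<\tau\le\sqrt\delta/\sigma$. Put $\rho=t/\tau$ and $c_0=\delta/\max_{[t,\tau]}H$, where $H(u)=2u^3\phi(u)$. If $c_0\ge1$, then*
$$F(t)\le\delta+\frac{8J(c_0)}{1+\rho}\cdot\frac{t^4\phi(t)\phi(\tau)}{\delta}.\tag{22}$$

## B. Remaining proofs

### B.1 Proof of Proposition A.1

Any sequence $(\tau_j,\eta_j)$ with bounded $\tau_j$ has a subsequence along which $\tau_j\to\tau$ and $\eta_j\to\eta$ weak-$*$ in $L^\infty(\mathbb R)$. The laws of $(X,\tau_jX+Z)$ converge in total variation. So the correlations $\mathbb E[X\eta_j]$ converge, and the mean square error is lower semicontinuous. Feasible pairs have $\tau^2\le\delta/\sigma^2$, and $\theta_1$ is nonincreasing in $\delta$. This proves (i).

The same compactness shows that the convex set
$$\big\{(a,a'):\ a\le\mathbb E[X\eta(Y)]\ \text{ and }\ a'\ge\mathbb E(\eta(Y)-X)^2\ \text{ for some }\eta\big\}$$
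is closed. If it did not contain $(M_0,d)$, some linear function $\alpha a'-\alpha'a$ would be smaller at that point than its infimum over the set. That infimum is finite only if $\alpha,\alpha'\ge0$, contradicting the hypothesis. This proves (ii). ∎

### B.2 Proof of Proposition A.2

Let $T=\tanh(\tau Y)=\mathbb E[X\mid Y]$. Then $1-2\theta_1=\mathbb E[T\eta]\le\mathbb E|T|=1-2Q(\tau)$, so $\tau\ge t$. Feasibility gives $\tau\le\sqrt\delta/\sigma$.

For $e\in[-1,1]$ and $s\ge0$ we have $1-e^2\le2s(1-e)+(1-s)_+^2$. Apply this with $e=\eta(Y)\,\mathrm{sign}(T)$ and $s=c|T|$, where $c\ge1$:
$$\mathbb E(1-\eta^2)\le4c\big(\theta_1-Q(\tau)\big)+\mathbb E(1-c|T|)_+^2 .$$
The density of $Y$ at $s$ is $\phi(\tau)e^{-s^2/2}\cosh(\tau s)$. So the density of $T$ at $u$ is at most $\frac{\phi(\tau)}{\tau}(1-u^2)^{-3/2}$, and
$$\mathbb E(1-c|T|)_+^2\le\frac{2J(c)\phi(\tau)}{c\tau}.$$
Since $\mathbb E(\eta-X)^2=4\theta_1-\mathbb E(1-\eta^2)$, feasibility implies
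$$\sigma^2+4\theta_1-4c\big(\theta_1-Q(\tau)\big)\le\frac{\delta}{\tau^2}+\frac{2J(c)\phi(\tau)}{c\tau}.$$
The left side is nonincreasing in $\theta_1$, so we may replace $\theta_1$ by $Q(t)$. Multiplying by $t^2$ gives
$$F(t)\le\delta\rho^2+4ct^2\big(Q(t)-Q(\tau)\big)+\frac{2J(c)\,t^2\phi(\tau)}{c\tau}.\tag{23}$$

If $\tau=t$, letting $c\to\infty$ contradicts $F(t)>\delta$. So $\tau>t$, and we can choose
$$c=\frac{\delta(1-\rho^2)}{4t^2\,(Q(t)-Q(\tau))}=\frac{\delta\int_t^\tau u^{-3}\,du}{\int_t^\tau H(u)\,u^{-3}\,du}\ge c_0 .$$
The first two terms on the right of (23) now sum to $\delta$. In the third, use $J(c)\le J(c_0)$ and $Q(t)-Q(\tau)\le\phi(t)\,\tau(1-\rho)$. This gives (22). ∎

### B.3 Proof of Theorem 3.2

Suppose that (6) holds and $\theta_1\le Q(t)$. Since $H<0.9251<\delta$, Proposition A.2 applies with $c_0>1$. We reach a contradiction by showing that
$$\frac{8J(c_0)}{1+\rho}\cdot\frac{\phi(\tau)}{\phi(t)}\le1.72.\tag{24}$$

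If $t^2\ge1/2$, then
$$\frac{\phi(\tau)}{\phi(t)}=e^{-t^2(\rho^{-2}-1)/2}\le\rho^{t^2}\le\sqrt\rho\le\frac{1+\rho}2,$$
and (24) follows from $J\le0.43$.

Now let $t^2<1/2$. The function $4t^2Q(t)$ increases on $[0,1]$, so it is at most $2Q(1/\sqrt2)<0.48$. From $\tau^2\le\delta/\sigma^2$ and $F(t)>\delta$ we get
$$\rho^2\ge\frac{t^2\sigma^2}{\delta}>1-\frac{0.48}{0.9251}.$$
Thus $\rho>0.69$ and $\tau<1.03$. The function $H$ increases on $[0,\sqrt3]$ and $H(1.03)<0.513$, so $c_0>1.8$. By (21), $J(c_0)<0.363$. The left side of (24) is then less than $8\cdot0.363/1.69<1.72$.

For the last assertion, note that $1.72\,t^4\phi(t)^2\le1.72\cdot2/(\pi e^2)<0.15$ for all $t$. So the solution of $F(t)=\delta+0.15/\delta$ satisfies (6). The inequality $\theta_1\le\theta_\star$ was shown in Remark 1. ∎

### B.4 Proof of Theorem 3.3

Write $t=t_B$. By (8), condition (6) is equivalent to $\delta\,b(t)>1.72\,t\phi(t)$. The right side is at most $1.72\,\phi(1)<0.42$, which proves case 3.

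Case 2 follows because $b$ is decreasing and $b(1.3)=0.432\ldots$. Case 1 with $\delta\ge1$ follows from case 2, since (3) gives $t^2\le\delta/\sigma^2\le1$.

It remains to treat case 1 with $1/2<\delta<1$. Here $\sigma^2\ge\delta$, so (3) gives $D(t)\le\delta(1-t^2)\le1-t^2$. As $D(0.78)=0.400\ldots>1-0.78^2$, we have $t<0.78$. Since $b(0.78)=0.923\ldots$,
$$\delta\,b(t)>0.46.$$
In particular $F(t)>\delta$, by (8).

Suppose that $\theta_1\le Q(t)$. In Proposition A.2 we then have $\tau\le1$, so $\rho\ge t$ and $c_0\ge\delta/H(1)>1$. By (8), (21) and (22),
$$\delta\,b(t)\le\frac{3.44\,t\phi(t)}{1+t}\le1.72\sqrt t\,\phi(t)\le1.72\cdot2^{-1/4}\phi(2^{-1/2})<0.45,$$
a contradiction.

All three cases have $\delta>1/2$. The final statement therefore follows from Theorem 3.1 and the convergence of the BER of the BRO to $\theta_B$. ∎
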